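\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,booktabs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hk}{\mathsf{p}}
\newcommand{\Sch}{\mathsf{S}}

\begin{document}

\title{\bf What fixed sensors identify about the smoothness of non-stationary Gaussian fields on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network data are often replicated at a fixed set of sensors, and generalized Whittle--Mat\'ern fields allow a smoothness parameter $\alpha$ to be fitted to such data together with spatially varying coefficients. We ask how much of $\alpha$ is identifiable when the coefficients are unknown smooth functions. On every compact connected metric graph, and for every finite set of sites, a non-integer $\alpha$ is not identifiable: for generic coefficients, each sufficiently close value reproduces the distribution of the data exactly after a change of the range coefficient. The integers behave differently. For points $x_1<\dots<x_p\le y_1<\dots<y_p$ inside a bridge of the graph, the determinant of the cross-covariance matrix has the sign of $\prod_{j=1}^{p-1}(\alpha-j)^{p-j}$, whatever the coefficients and the rest of the graph. For $N$ sites inside a bridge we obtain a complete answer. The identifiable functions of $\alpha$ are exactly those determined by its position relative to the positive integers $n$ with $2n+1\le N$, or with $2n+2\le N$ if there is measurement noise of unknown variance.
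\end{abstract}

\section{Introduction}

Measurements on road and river networks usually come from permanent installations. A loop detector or a gauging station stays where it was built and reports repeatedly, so the data consist of replicates at fixed locations. The natural domain for such data is a metric graph $\Gamma$, on which Gaussian fields have been constructed by \citet{Anderes2020} and \citet{BSW2024}, among others. Following the approach of \citet{Lindgren2011} for Euclidean domains, \citet{BRS2025} studied the generalized Whittle--Mat\'ern fields that solve
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W\quad\text{on }\Gamma .
\end{equation}
Here $\Delta_\Gamma$ is the Kirchhoff Laplacian, $\mathcal W$ is white noise, $\alpha>1/2$ is the smoothness parameter, and the positive functions $\kappa$ and $\tau$ govern the local range and variance.

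Their application uses 13 replicates of traffic speed at 314 sensors. The estimate of $\alpha$ is $1.003$ when $\kappa$ and $\tau$ are constant, and $1.940$ when they depend on a covariate. This invites the question of whether non-stationarity can imitate smoothness. If the sites are fixed and $\kappa$ and $\tau$ are unknown functions, one would like to know
\begin{enumerate}[(i)]
\item whether $\alpha$ can be recovered from arbitrarily many replicates;
\item if not, whether some part of it can be recovered;
\item how many sensors this requires.
\end{enumerate}

The existing theory concerns a different regime, in which one realization is observed on an increasingly dense set. There, identifiability is a matter of equivalence of Gaussian measures, and the smoothness is visible in the behavior at short distances \citep{Stein1999,Zhang2004}. \citet{BK2023} treated variable coefficients on Euclidean domains, \citet{BSW2023} treated constant coefficients on metric graphs, and \citet{BRS2025} suggested extending this analysis to \eqref{eq:spde}. Such arguments do not apply to a fixed design, which contains no arbitrarily short distances. Replicated data with flexible coefficients were studied by \citet{Lilleborge2026}, by simulation and with $\alpha$ fixed at $2$. We have found no earlier treatment of (i)--(iii).

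In this work we show that the answer to (i) is negative for every finite design on every compact connected graph. This agrees with a count of parameters, since the data determine a finite matrix while $\kappa$ is a function. The same count suggests that the answer to (ii) is also negative, and this is false. We prove an exact law for the signs of cross-covariance determinants along a bridge, that is, an edge which lies on no cycle. The signs depend on $\alpha$ alone, and they reveal whether $\alpha$ is below, at or above a given integer $n$. For designs inside a bridge we then settle (ii) and (iii) completely. The comparison with $n$ requires exactly $2n+1$ sites, or $2n+2$ with measurement noise, and nothing else about $\alpha$ is identifiable.

The closest mathematical results belong to total positivity. On an interval and for integer $\alpha$, the covariance is an iterated Green's function, whose minors are nonnegative by the theory of \citet{GK2002}. Our sign pattern is that of the kernel $(y-x)^{\alpha-1}$, for which the special role of the integers is classical \citep{Karlin1968,Khare2020}. Recently, \citet{Xie2026} used Jacobi matrices to show that only integer powers preserve total nonnegativity for symmetric totally positive matrices of all sizes. Here we need the strict sign at every order, including the orders at which total positivity fails, for each individual operator on a graph. We also borrow three techniques. The expansion of determinants in Schur polynomials is familiar from work on positivity preservers \citep{KhareTao2021}. Linearization by products of solutions is standard in inverse spectral theory \citep{PT1987}. The passage from a fractional power to a moment problem follows \citet{FGKU2021}.

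Section~\ref{sec:model} describes the model and the data, Section~\ref{sec:results} states and illustrates the results, and Section~\ref{sec:conc} discusses what remains open. All proofs are in the appendices.

\section{Non-stationary fields observed at fixed sites}\label{sec:model}

\subsection{Preliminaries}

Let $\Gamma$ be a connected metric graph with finitely many edges of finite positive length, and let $d$ be its geodesic distance. A function satisfies the Kirchhoff conditions if it is continuous and its outgoing derivatives sum to zero at each vertex. The space $H^1(\Gamma)$ consists of the continuous functions that are in $H^1$ on each edge.

An edge $e$ is a \emph{bridge} if removing its interior disconnects $\Gamma$. We then identify $e$ with $[0,\ell]$, which orders its points. Every edge of a tree is a bridge, and so is every dead-end road. Vertices of degree two can be deleted without changing the field, so a bridge may represent a long road without junctions.

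We write $\mathcal C$ for the strictly positive functions that are $C^\infty$ on each closed edge and satisfy the Kirchhoff conditions, and give $\mathcal C$ the supremum distance. We write $\mathcal D$ for the smooth functions that vanish near all vertices. Finally, $\mathbb N=\{1,2,\dots\}$ and $\sgn0=0$.

\subsection{The model class and the data}

The weakest condition on the coefficients that we use is the following.

\begin{assum}\label{ass:coef}
The functions $\kappa$ and $\tau$ are measurable and lie between two positive constants.
\end{assum}

Let $L=\kappa^2-\Delta_\Gamma$ be the self-adjoint operator associated with the form $\mathfrak h(f,g)=\int_\Gamma(f'g'+\kappa^2fg)$ on $H^1(\Gamma)$. For $\alpha>1/2$, the operator $L^{-\alpha}$ has a continuous kernel $\varrho^\alpha$. The solution of \eqref{eq:spde} is the centered Gaussian field with covariance $\varrho^\alpha(s,t)/(\tau(s)\tau(t))$. Coefficients in $\mathcal C$ meet Assumption~1 of \citet{BRS2025} for every $\alpha$.

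Fix distinct sites $s_1,\dots,s_N\in\Gamma$, and let $\bS(\alpha,\kappa,\tau)$ be the covariance matrix of $(u(s_i))_{i=1}^N$. The data are independent replicates of one of two kinds. \emph{Direct observations} have law $N(\mathbf 0,\bS)$. \emph{Noisy observations} have law $N(\mathbf 0,\bS+\sigma_\epsilon^2\mathbf I)$, where $\sigma_\epsilon>0$ is unknown.

The parameters range over $\alpha>1/2$ and $\kappa,\tau\in\mathcal C$, together with $\sigma_\epsilon$ in the noisy case. A function $F$ of $\alpha$ is \emph{identifiable} if any two parameter values that give the same law give the same value of $F$. If it is not, no estimator of $F(\alpha)$ is consistent at all parameter values as the number of replicates grows.

\section{Identifiability of the smoothness}\label{sec:results}

\subsection{Main idea}

For $\alpha=n\in\mathbb N$ the operator $L^n$ is local, and the two sides of a point on a bridge interact through only $n$ numbers. For constant coefficients this is the Markov property studied by \citet{BSW2023}. It forces certain determinants of order $n+1$ to vanish for every $\kappa$. For $\alpha\notin\mathbb N$ we show that there are no such constraints, since $\kappa$ can generically move $\bS$ in every direction. However, on a bridge the determinants that vanish at the integers vanish for no other $\alpha$, so their signs are beyond the reach of $\kappa$.

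\subsection{Imitating the fractional part}

The first result is strongest under a mild condition on the design.

\begin{assum}\label{ass:design}
No site is a vertex, and the sites can be numbered so that, for each $l$, the distances $d(s_l,s_j)$ with $j>l$ are pairwise distinct.
\end{assum}

This holds for every design in the interior of a bridge. It also holds for Lebesgue almost every design in $\Gamma^N$, since spheres in $\Gamma$ are finite sets.

\begin{proposition}\label{prp:imitation}
Let $s_1,\dots,s_N$ be any distinct sites in $\Gamma$, let $M=N(N+1)/2$, and let $\alpha>1/2$ with $\alpha\notin\mathbb N$.
\begin{enumerate}[(i)]
\item For each $\kappa$ in an open dense subset of $\mathcal C$, there are $g_1,\dots,g_M\in\mathcal D$ and real analytic functions $\theta_1,\dots,\theta_M$, defined near $\alpha$ and vanishing at $\alpha$, such that
\begin{equation}\label{eq:imitation}
\bS(\alpha',\kappa_{\alpha'},\tau)=\bS(\alpha,\kappa,\tau),\qquad
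\log\kappa_{\alpha'}=\log\kappa+\sum_{j=1}^M\theta_j(\alpha')g_j,
\end{equation}
for all $\alpha'$ sufficiently close to $\alpha$ and all $\tau\in\mathcal C$.
\item Under Assumption~\ref{ass:design}, the same holds for every $\kappa\in\mathcal C$.
\end{enumerate}
\end{proposition}

An identifiable function is therefore locally constant off the integers. Thus, for direct or noisy observations on any graph, \emph{no finite design identifies more of $\alpha$ than the pair $(\lfloor\alpha\rfloor,\lceil\alpha\rceil)$}.

Part (ii) includes constant $\kappa$, so the usual Whittle--Mat\'ern field with non-integer $\alpha$ is imitated exactly by both smoother and rougher non-stationary fields. The imitating coefficients have the log-regression form used by \citet{BRS2025}. Since \eqref{eq:imitation} preserves the correlation matrix, their variance-stationary fields with a free $\kappa$ are confounded in the same way.

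\subsection{Signs of covariance determinants on a bridge}

The next result shows what the coefficients cannot change.

\begin{proposition}\label{prp:sign}
Let $\alpha>1/2$ and let Assumption~\ref{ass:coef} hold. For every $p\in\mathbb N$ and all points
\[
x_1<\dots<x_p\le y_1<\dots<y_p
\]
in the interior of a bridge,
\begin{equation}\label{eq:sign}
\sgn\det\big[\operatorname{Cov}(u(x_i),u(y_j))\big]_{i,j=1}^p=\varepsilon_p(\alpha):=\sgn\prod_{j=1}^{p-1}(\alpha-j)^{p-j}.
\end{equation}
\end{proposition}

The determinants are thus positive for $p\le\lceil\alpha\rceil$. At order $\lceil\alpha\rceil+1$ they are zero if $\alpha$ is an integer and negative otherwise. The statement is exact at all distances, and it involves neither the coefficients nor the part of the graph outside the bridge.

\begin{remark}
Equation \eqref{eq:sign} can fail on a cycle. On a circle of length $\ell$ with $\alpha=1$ and $\kappa=\tau=1$, the covariance at $0\le x\le y<\ell$ is proportional to $\cosh(\ell/2+x-y)$. The determinant of order two is then a positive multiple of $-\sinh(x_2-x_1)\sinh(y_2-y_1)$, whereas $\varepsilon_2(1)=0$.
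\end{remark}

\subsection{The identifiable part of the smoothness}

Our main result states that, on a bridge, these signs carry all the identifiable information about $\alpha$.

\begin{proposition}\label{prp:main}
Let $N\ge2$ and let $s_1<\dots<s_N$ lie in the interior of a bridge. Put $m=\lfloor(N-1)/2\rfloor$ for direct observations and $m=\lfloor(N-2)/2\rfloor$ for noisy observations. Then a function of $\alpha$ is identifiable if and only if it is constant on each of the sets
\begin{equation}\label{eq:cells}
(\tfrac12,1),\ \{1\},\ (1,2),\ \{2\},\ \dots,\ (m-1,m),\ \{m\},\ (m,\infty).
\end{equation}
For $m=0$, the list consists of the single set $(\tfrac12,\infty)$.
\end{proposition}

The answer does not depend on how large the class of coefficients is, within wide limits. The ``if'' part holds for all coefficients satisfying Assumption~\ref{ass:coef}, and for any larger design that contains these sites. The ``only if'' part holds even if $\tau\equiv1$ is known.

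\subsection{Illustrations and use for inference}

For three sites $s_1<s_2<s_3$ inside a bridge, with correlations $r_{ij}$, Proposition~\ref{prp:sign} gives
\[
\sgn(r_{12}r_{23}-r_{13})=\sgn(\alpha-1).
\]
By Proposition~\ref{prp:main}, this sign is all that three or four direct observations identify. A fifth site adds the comparison with $2$, and a seventh adds the comparison with $3$; see Table~\ref{tab:signs}.

\begin{table}[ht]
\caption{The signs $\varepsilon_p(\alpha)$ and the number of sites needed to observe them.}\label{tab:signs}
\centering
\begin{tabular}{cccccccccc}
\toprule
&\multicolumn{2}{c}{Sites}&\multicolumn{7}{c}{$\alpha$}\\
$p$&direct&noisy&$(\frac12,1)$&$1$&$(1,2)$&$2$&$(2,3)$&$3$&$(3,\infty)$\\
\midrule
2&3&4&$-$&$0$&$+$&$+$&$+$&$+$&$+$\\
3&5&6&$-$&$0$&$-$&$0$&$+$&$+$&$+$\\
4&7&8&$+$&$0$&$-$&$0$&$-$&$0$&$+$\\
\bottomrule
\end{tabular}
\end{table}

The identifiable part can be estimated without fitting $\kappa$ or $\tau$. Given $R$ replicates, compute the determinants for $p\le m+1$ from the sample covariances between the first $p$ and the last $p$ sites. Their errors are $O_{\mathbb P}(R^{-1/2})$. Treating values smaller than $R^{-1/3}$ in modulus as zero therefore selects the correct set in \eqref{eq:cells} with probability tending to one, at every parameter value. This rule uses only the order of the sites.

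\section{Conclusion}\label{sec:conc}

With fixed sensors and a free range coefficient, the fractional part of the smoothness is not identifiable, while its position relative to the integers can be. On a bridge we have determined exactly which of these comparisons $N$ sensors allow. A precise estimate of a non-integer $\alpha$ from such data must therefore rest on a restriction or a prior on the coefficients. Our results do not imply that a given low-dimensional model, such as the one-covariate model in the traffic application of \citet{BRS2025}, is unidentifiable.

Two questions remain open. First, the exact imitation in Proposition~\ref{prp:imitation} is local in $\alpha$. This suffices to classify the identifiable functions, but we have not shown that any two values in the same set of \eqref{eq:cells} can produce the same law. Second, for designs on cycles or across junctions, Proposition~\ref{prp:imitation} bounds what is identifiable, but we do not know in general which comparisons with integers are possible.

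\appendix
\numberwithin{equation}{section}

\section{Additional notation and kernel estimates}\label{app:kernels}

Changing $\tau$ multiplies the rows and columns of each covariance matrix by positive numbers, so we take $\tau\equiv1$ from now on. Write $V=\kappa^2\ge\kappa_0^2>0$. The letters $C$ and $c$ denote positive constants.

The kernel $\hk^0_r$ of $e^{r\Delta_\Gamma}$ is continuous and strictly positive, and satisfies $\hk_r^0(s,t)\le C(1+r^{-1/2})e^{-c\,d(s,t)^2/r}$; see the path expansions in \citet{Roth1984} and \citet{KPS2007}. By the Feynman--Kac formula, the kernel of $e^{-rL}$ is
\begin{equation}\label{eq:FK}
\hk_r(s,t)=\hk^0_r(s,t)\,\mathbb E\exp\Big(-\int_0^rV(B_{r'})\,dr'\Big)\le C(1+r^{-1/2})\,e^{-\kappa_0^2r-c\,d(s,t)^2/r},
\end{equation}
where $B$ is the bridge from $s$ to $t$ of the diffusion generated by $\Delta_\Gamma$. Put
\begin{equation}\label{eq:kernels}
G_\mu(s,t)=\int_0^\infty e^{-\mu r}\hk_r(s,t)\,dr,\qquad
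\varrho^\gamma(s,t)=\frac1{\Gamma(\gamma)}\int_0^\infty r^{\gamma-1}\hk_r(s,t)\,dr,
\end{equation}
where $\Gamma(\cdot)$ is the gamma function. For $\gamma>1/2$, the second formula gives the kernel of $L^{-\gamma}$. For $s\ne t$ we use it as a definition for all real $\gamma$, with $1/\Gamma(\gamma)=0$ at the nonpositive integers.

The Green's function $G_\mu$ is analytic in $\mu$ for $\operatorname{Re}\mu>-\kappa_0^2$. For $\mu\ge0$, \eqref{eq:FK} gives
\begin{equation}\label{eq:Gbound}
0<G_\mu(s,t)\le Ce^{-c\,d(s,t)\sqrt\mu}.
\end{equation}
The function $G_\mu(s,\cdot)$ solves $f''=(V+\mu)f$ away from $s$ and satisfies the Kirchhoff conditions, except that its outgoing derivatives at $s$ sum to $-1$.

If $f\ge0$ has Laplace transform $\hat f$, then
\begin{equation}\label{eq:stieltjes}
\frac1{\Gamma(\gamma)}\int_0^\infty r^{\gamma-1}f(r)\,dr=
\begin{cases}
\dfrac{\sin\pi\gamma}{\pi}\displaystyle\int_0^\infty\mu^{-\gamma}\hat f(\mu)\,d\mu,&\gamma<1,\ \gamma\notin\mathbb Z,\\[3mm]
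\dfrac{(-1)^{n-1}}{(n-1)!}\,\hat f^{(n-1)}(0),&\gamma=n\in\mathbb N.
\end{cases}
\end{equation}
The first case follows from $\Gamma(1-\gamma)r^{\gamma-1}=\int_0^\infty\mu^{-\gamma}e^{-\mu r}d\mu$ and Tonelli's theorem.

On a bridge $[0,\ell]$, the Green's function factorizes:
\begin{equation}\label{eq:factor}
G_\mu(x,y)=\phi_\mu(x)\psi_\mu(y)\quad(x\le y),\qquad \phi_\mu(x)=G_\mu(x,\ell),\quad\psi_\mu(y)=\frac{G_\mu(0,y)}{G_\mu(0,\ell)}.
\end{equation}
Indeed, on the part of $\Gamma$ to the left of $y$, both $G_\mu(\cdot,y)$ and $G_\mu(\cdot,\ell)$ solve the homogeneous equation. Such a solution is determined by its value at $y$, so the two functions are proportional there, and evaluation at $0$ gives the constant. The functions $\phi_\mu$ and $\psi_\mu$ are positive solutions of $f''=(V+\mu)f$. They are linearly independent because the derivative of $G_\mu(\cdot,y)$ jumps at $y$.

We also need the leading part of the standard path expansion, with point masses at the vertices.

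\begin{lemma}\label{lem:walk}
Let $\kappa$ be constant, add $\sum_z t_zf(z)g(z)$ to $\mathfrak h(f,g)$, where $z$ runs over the vertices and $t_z\ge0$, and let $G_\mu$ be the resulting Green's function. Put $k=\sqrt{\kappa^2+\mu}$. There is $\eta>0$ such that, for vertices $v,w$ and as $k\to\infty$,
\[
2k\,e^{kd(v,w)}G_\mu(v,w)=\sum_{\pi}\prod_{z\in\pi}\frac{2k}{k\deg z+t_z}+O(e^{-\eta k}).
\]
The sum is over the shortest paths from $v$ to $w$, and the product includes the endpoints.
\end{lemma}

\begin{proof}
Insert vertices of degree two, with $t_z=0$, until there are no loops or parallel edges. This changes neither side. Solving the equation on each edge shows that $[G_\mu(v,w)]=(\mathbf D-\mathbf N)^{-1}$. Here $\mathbf D$ is diagonal with $\mathbf D_{vv}=t_v+k\sum_{e\ni v}\coth(k\ell_e)$, and $\mathbf N_{vw}=k/\sinh(k\ell_e)$ if an edge $e$ of length $\ell_e$ joins $v$ to $w$, and zero otherwise.

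For large $k$, the Neumann series expresses $G_\mu(v,w)$ as a sum over walks. A walk with $j$ steps and length $\Lambda$ contributes at most $C^{j+1}k^{-1}e^{-k\Lambda}$. There are at most $C^j$ walks with $j$ steps, and $\Lambda\ge j\min_e\ell_e$. Hence the walks that are not shortest paths contribute $O(k^{-1}e^{-k(d(v,w)+\eta)})$. The shortest paths give the stated sum, up to the same error.
\end{proof}

Any two points can be declared vertices, and $G_\mu$ decreases with $V$ by \eqref{eq:FK}. Comparison with constant coefficients therefore gives, under Assumption~\ref{ass:coef} and for fixed $s,t$,
\begin{equation}\label{eq:decay}
G_\mu(s,t)\asymp\mu^{-1/2}e^{-d(s,t)\sqrt\mu},\qquad\mu\to\infty .
\end{equation}

\section{Proof of Proposition~\ref{prp:imitation}}\label{app:imitation}

Call $\kappa\in\mathcal C$ \emph{regular} for $\alpha$ if the linear map
\[
g\mapsto\frac{d}{d\theta}\bS(\alpha,\kappa e^{\theta g},1)\Big|_{\theta=0}
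\]
takes $\mathcal D$ onto the symmetric $N\times N$ matrices.

\begin{lemma}\label{lem:ift}
Let $\alpha>1/2$. If $\kappa$ is regular, then \eqref{eq:imitation} holds with $g_j$ and $\theta_j$ as in Proposition~\ref{prp:imitation}. The set of regular $\kappa$ is open in $\mathcal C$, and it is dense if it is nonempty.
\end{lemma}

\begin{proof}
By \eqref{eq:FK}, \eqref{eq:kernels} and dominated convergence, $\bS$ is holomorphic in $(\alpha,V)$ with $V\in L_\infty(\Gamma)$, as long as $\operatorname{Re}\alpha>1/2$ and $\operatorname{Re}V$ has a positive lower bound. If $\kappa$ is regular, choose $g_1,\dots,g_M$ whose images form a basis, and apply the analytic implicit function theorem. The corresponding Jacobian determinant is continuous in $\kappa$, which gives openness.

Let $\kappa_*$ be regular and $\kappa\in\mathcal C$ arbitrary. The functions $\kappa^{1-t}\kappa_*^t$, $0\le t\le1$, belong to $\mathcal C$. Their Jacobian determinant, for the directions $g_j$ chosen for $\kappa_*$, is analytic in $t$ and nonzero at $t=1$. It is therefore nonzero for all sufficiently small $t>0$.
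\end{proof}

To test regularity, fix a symmetric matrix $\mathbf b=(b_{ij})$ and define
\[
q(r,x)=\sum_{i,j}b_{ij}\int_0^r\hk_{r'}(s_i,x)\hk_{r-r'}(x,s_j)\,dr',\qquad
H^\gamma(x)=\frac1{\Gamma(\gamma)}\int_0^\infty r^{\gamma-1}q(r,x)\,dr .
\]
The Laplace transform of $q(\cdot,x)$ is
\[
Y_\mu(x)=\sum_{i,j}b_{ij}\,G_\mu(s_i,x)G_\mu(s_j,x).
\]
By \eqref{eq:FK}, the term of $q$ with index $(i,j)$ is $O(e^{-c/r-cr})$, uniformly for $x$ bounded away from at least one of $s_i,s_j$. Thus $H^\gamma$ is defined and continuous away from the sites for every real $\gamma$. For $\gamma>1/2$ it is continuous on all of $\Gamma$.

Differentiating \eqref{eq:FK} and using the Markov property gives
\[
\frac d{d\theta}\sum_{i,j}b_{ij}\bS_{ij}(\alpha,\kappa e^{\theta g},1)\Big|_{\theta=0}=-2\int_\Gamma\kappa^2gH^\alpha .
\]
Hence \emph{$\kappa$ is regular if and only if $H^\alpha\equiv0$ implies $\mathbf b=\mathbf 0$}.

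The next lemma is a form of the Lenard recursion from the theory of the Korteweg--de Vries equation. Write $\mathcal Jf=f'''-4Vf'-2V'f$.

\begin{lemma}\label{lem:lenard}
Let $\kappa\in\mathcal C$. On any open segment $U$ containing no site or vertex, and for every real $\gamma$,
\[
\mathcal JH^\gamma=-4\,(H^{\gamma-1})'
\]
in the sense of distributions.
\end{lemma}

\begin{proof}
A product $Y$ of two solutions of $f''=(V+\mu)f$ satisfies $\mathcal JY=4\mu Y'$, by direct differentiation. For $\zeta\in C_c^\infty(U)$, put $Q_1(r)=\int q(r,x)\mathcal J\zeta(x)\,dx$ and $Q_2(r)=\int q(r,x)\zeta'(x)\,dx$. Both $\mathcal J$ and $d/dx$ are skew-symmetric, so $\hat Q_1=4\mu\hat Q_2$, that is, $Q_1=4Q_2'$. Both $Q_1$ and $Q_2$ are $O(e^{-c/r-cr})$. Multiplying by $r^{\gamma-1}/\Gamma(\gamma)$ and integrating by parts gives $\int H^\gamma\mathcal J\zeta=-4\int H^{\gamma-1}\zeta'$.
\end{proof}

\begin{lemma}\label{lem:rows}
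Let $\alpha\notin\mathbb N$ and $\kappa\in\mathcal C$, and suppose that $\kappa$ is constant near each site that is a vertex. If $H^\alpha\equiv0$, then
\begin{equation}\label{eq:rows}
\sum_{j=1}^Nb_{lj}\,G_\mu(s_l,s_j)=0\qquad\text{for all }l\text{ and all }\mu\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $l$, let $\Phi(\mu)$ be the left side of \eqref{eq:rows}, and put $\gamma=\alpha-\lfloor\alpha\rfloor\in(0,1)$. Choose short closed segments issuing from $s_l$, one in each direction, that contain no other site or vertex. If $s_l$ is a vertex, choose them so that $\kappa$ is constant on them.

\textbf{Step 1} ($b_{ll}=0$). By Lemma~\ref{lem:lenard} and induction on $k\ge0$, each $H^{\alpha-k}$ extends smoothly from the interior of each segment to the closed segment. In particular it is bounded there. By \eqref{eq:stieltjes},
\begin{equation}\label{eq:Hk}
H^{\gamma-k}(x)=(-1)^k\frac{\sin\pi\gamma}{\pi}\int_0^\infty\mu^{k-\gamma}Y_\mu(x)\,d\mu,\qquad k\ge0.
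\end{equation}
For $(i,j)\ne(l,l)$, the product $G_\mu(s_i,\cdot)G_\mu(s_j,\cdot)$ is $O(e^{-c\sqrt\mu})$ in the $C^1$ norm on each segment. This follows from \eqref{eq:Gbound} and the equation $f''=(V+\mu)f$. These products therefore contribute bounded functions to \eqref{eq:Hk}. On the other hand, $\int_0^\infty\mu^{2-\gamma}G_\mu(s_l,x)^2d\mu\to\infty$ as $x\to s_l$, by Fatou's lemma and \eqref{eq:decay}. Hence $b_{ll}=0$.

\textbf{Step 2} (the outgoing derivatives of $H^{\alpha-k}$ at $s_l$ sum to zero). Since $b_{ll}=0$, we have $q=O(e^{-c/r-cr})$ uniformly near $s_l$, so every $H^{\alpha-k}$ is continuous at $s_l$. Suppose first that $s_l$ is interior to an edge. If $H^{\alpha-k}$ is smooth across $s_l$, then $(H^{\alpha-k-1})'$ agrees on both sides with the smooth function $-\frac14\mathcal JH^{\alpha-k}$. By continuity, $H^{\alpha-k-1}$ is then smooth across $s_l$, and the claim follows by induction. If $s_l$ is a vertex, then $V'=0$ on the segments, and Lemma~\ref{lem:lenard} shows inductively that every $H^{\alpha-k}$ is constant on them.

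\textbf{Step 3} (a moment problem). The outgoing derivatives of $Y_\mu$ at $s_l$ sum to $-2\Phi(\mu)$. The bounds in Step 1 allow differentiation under the integral in \eqref{eq:Hk}, so Step 2 gives
\[
\int_0^\infty\mu^{k-\gamma}\Phi(\mu)\,d\mu=0,\qquad k=0,1,2,\dots
\]
Moreover, $\Phi(\mu)=O(e^{-c\sqrt\mu})$ because $b_{ll}=0$. The cosine transform of $t\mapsto t^{1-2\gamma}\Phi(t^2)$ is thus analytic in a strip around the real axis, and all its Taylor coefficients at zero vanish. Hence $\Phi\equiv0$.
\end{proof}

When distances between sites coincide, \eqref{eq:decay} does not separate the terms in \eqref{eq:rows}. The following choice of $\kappa$ breaks the ties.

\begin{lemma}\label{lem:ties}
For any distinct sites, there is $\kappa_*\in\mathcal C$, constant near each site, such that for each $l$ the functions $\mu\mapsto G_\mu(s_l,s_j)$, $j=1,\dots,N$, are linearly independent on $[0,\infty)$.
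\end{lemma}

\begin{proof}
Declare the sites to be vertices, and let $\delta$ be a third of the shortest edge length. In the setting of Lemma~\ref{lem:walk}, take $\kappa=1$ and place the mass $t_z=2i$ at each point $z$ at distance $\delta$ from $s_i$, for $i=1,\dots,N$.

For $j\ne l$, a shortest path from $s_l$ to $s_j$ crosses one such point next to each of its ends, and two next to each site in its interior. The main term in Lemma~\ref{lem:walk} is therefore the rational function
\[
R_j(k)=\frac{k}{k+l}\,\frac{k}{k+j}\sum_\pi w_\pi\prod_{i:\,s_i\text{ interior to }\pi}\Big(\frac k{k+i}\Big)^2,
\]
with constants $w_\pi>0$. At $k=-j$ every term of the sum is finite and positive, so $R_j$ has a pole there. If $j'\ne j$ and $d(s_l,s_{j'})=d(s_l,s_j)$, then $s_j$ lies on no shortest path from $s_l$ to $s_{j'}$, so $R_{j'}$ has no pole at $-j$. For $j=l$, the main term $R_l$ is a positive constant.

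Suppose that $\sum_ja_jG_\mu(s_l,s_j)\equiv0$ with $a\ne0$. Among the sites with $a_j\ne0$, consider those nearest to $s_l$. The sum of $a_jR_j(k)$ over them is rational and $O(e^{-\eta'k})$ for some $\eta'>0$, so it vanishes identically. This contradicts the preceding paragraph.

Finally, replace each point mass by a narrow smooth nonnegative bump of the same mass, and let $\kappa_*^2$ be one plus the sum of the bumps. As the widths tend to zero, the forms converge in norm on $H^1(\Gamma)$, because $H^1(\Gamma)$ embeds in $C^{0,1/2}(\Gamma)$. Hence $G_\mu(s_l,s_j)$ converges for each $\mu$. For each $l$, linear independence means that a determinant formed from $N$ values of $\mu$ is nonzero, so it persists for narrow bumps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:imitation}]
By Lemmas~\ref{lem:rows} and~\ref{lem:ties}, $\kappa_*$ is regular. Lemma~\ref{lem:ift} then gives (i).

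For (ii), let $\kappa\in\mathcal C$ and $H^\alpha\equiv0$, and number the sites as in Assumption~\ref{ass:design}. Suppose that the first $l-1$ rows of $\mathbf b$ vanish. By symmetry, \eqref{eq:rows} involves only indices $j\ge l$, for which the distances $d(s_l,s_j)$ are distinct. By \eqref{eq:decay}, row $l$ vanishes as well. Thus $\mathbf b=\mathbf 0$ and $\kappa$ is regular.
\end{proof}

\section{Proof of Proposition~\ref{prp:sign}}\label{app:sign}

We first prove the sign law for matrices, then pass to the limit, and finally show that no determinant is lost in the limit. For a matrix $\mathbf A$, let $\mathbf A[I,J]$ be the submatrix with rows $I$ and columns $J$, and put $\mathbf A[I]=\mathbf A[I,I]$. We use two classical tools.

\emph{Fekete's criterion} \citep[Chapter 2, Section 3]{Karlin1968}. Suppose that, for each $p'\le p$, all minors of order $p'$ formed from consecutive rows and consecutive columns of a matrix have the same nonzero sign. Then all its minors of order $p'$ have that sign, for each $p'\le p$.

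\emph{Schur polynomials} \citep[Sections I.3 and I.4]{Macdonald1995}. The Schur polynomials $\Sch_\lambda(z_1,\dots,z_p)$, indexed by partitions with at most $p$ parts, are linearly independent and positive at positive arguments. They satisfy $(z_1\cdots z_p)^k\Sch_\nu=\Sch_{\nu+k}$, where $\nu+k=(\nu_1+k,\dots,\nu_p+k)$. Furthermore,
\begin{equation}\label{eq:cauchy}
\prod_{a,j}(1-z_at_j)^{-1}=\sum_\lambda\Sch_\lambda(z)\Sch_\lambda(t),\qquad
\prod_j(1-t_j)^{-\alpha}=\sum_\lambda\omega_\lambda\Sch_\lambda(t),
\end{equation}
where $\omega_\lambda=\prod_{(i,j)\in\lambda}(\alpha+j-i)/h_{ij}$ and $h_{ij}>0$ is the hook length of the cell in row $i$ and column $j$. The series are summed by degree and converge for arguments of modulus less than one. For integer $\alpha$, the second identity is the first combined with the hook-content formula. It extends to all $\alpha$ because each coefficient is a polynomial in $\alpha$.

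\begin{lemma}\label{lem:matrix}
Let $\mathbf T$ be a symmetric matrix with eigenvalues in $(0,1)$. Suppose that its indices are arranged in increasing levels $0,1,\dots,n+1$, where each of the levels $1,\dots,n$ consists of one index, named after its level. Assume that $\mathbf T_{st}=0$ when the levels of $s$ and $t$ differ by more than one, and that $\mathbf T_{r,r+1}>0$ for $1\le r<n$. If $I=\{i,\dots,i+p-1\}$ and $J=I+k$ are subsets of $\{1,\dots,n\}$ with $k\ge p$, then
\[
\sgn\det(\mathbf I-\mathbf T)^{-\alpha}[I,J]=\varepsilon_p(\alpha).
\]
\end{lemma}

\begin{proof}
Let $K=\{i,\dots,i+k+p-1\}$, and let $K_-$ and $K_+$ be the sets of indices before and after $K$. Put $\mathbf Q=\prod_{a=1}^p(\mathbf I-z_a\mathbf T)$ with $|z_a|<1$. Entries of $\mathbf Q$ between levels that differ by more than $p$ vanish, and
\[
\mathbf Q_{r,r+p}=(-1)^pz_1\cdots z_p\,\mathbf T_{r,r+1}\cdots\mathbf T_{r+p-1,r+p}.
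\]
Consequently $\mathbf Q[K^c]$ is block diagonal, with blocks $\mathbf Q[K_-]$ and $\mathbf Q[K_+]$. The matrix $\mathbf Q[J^c,I^c]$ is block lower triangular with three diagonal blocks. The outer ones are again $\mathbf Q[K_-]$ and $\mathbf Q[K_+]$. The middle one has rows $i,\dots,i+k-1$ and columns $i+p,\dots,i+p+k-1$, and it is lower triangular with diagonal entries $\mathbf Q_{r,r+p}$.

Jacobi's formula for minors of an inverse gives
\[
\det\mathbf Q^{-1}[I,J]=(-1)^{pk}\frac{\det\mathbf Q[J^c,I^c]}{\det\mathbf Q},\qquad
\det\mathbf Q^{-1}[K]=\frac{\det\mathbf Q[K^c]}{\det\mathbf Q}.
\]
Hence, with a constant $\beta>0$ that does not depend on $z$,
\begin{equation}\label{eq:key}
\det\mathbf Q^{-1}[I,J]=\beta\,(z_1\cdots z_p)^k\det\mathbf Q^{-1}[K].
\end{equation}

Write $\mathbf T=\mathbf U\operatorname{diag}(t)\mathbf U^\top$ with $\mathbf U$ orthogonal. For index sets of equal size, define
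\[
m_\lambda(I,J)=\sum_{|Z|=|I|}\det\mathbf U[I,Z]\,\det\mathbf U[J,Z]\;\Sch_\lambda\big((t_j)_{j\in Z}\big).
\]
By the Cauchy--Binet formula and \eqref{eq:cauchy}, equation \eqref{eq:key} reads
\[
\sum_\lambda m_\lambda(I,J)\,\Sch_\lambda(z)=\beta\sum_\nu m_\nu(K,K)\,\Sch_{\nu+k}(z),
\]
where $\lambda$ and $\nu$ have at most $p$ parts. Comparing coefficients, we find that $m_{\nu+k}(I,J)=\beta m_\nu(K,K)$, and that $m_\lambda(I,J)=0$ if $\lambda_p<k$. A second application of the Cauchy--Binet formula and \eqref{eq:cauchy} now gives
\[
\det(\mathbf I-\mathbf T)^{-\alpha}[I,J]=\sum_\lambda\omega_\lambda m_\lambda(I,J)=\beta\sum_\nu\omega_{\nu+k}\,m_\nu(K,K).
\]
Each $m_\nu(K,K)$ is positive, since the eigenvalues are positive and $\sum_Z\det\mathbf U[K,Z]^2=1$. As $k\ge p$, the diagram of $\nu+k$ contains the $p\times p$ square and has no further rows. Its cells below the diagonal contribute $\prod_{j=1}^{p-1}(\alpha-j)^{p-j}$ to the numerator of $\omega_{\nu+k}$, and all other factors are positive. Every term thus has sign $\varepsilon_p(\alpha)$.
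\end{proof}

For tuples $x$ and $y$ of equal length, write $D(x;y)=\det[\varrho^\alpha(x_i,y_j)]$.

\begin{lemma}\label{lem:weak}
If $\varepsilon_p(\alpha)\ne0$, then $\varepsilon_p(\alpha)D(x;y)\ge0$ for all points as in Proposition~\ref{prp:sign}.
\end{lemma}

\begin{proof}
By continuity we may assume that $x_p<y_1$. Take a mesh that includes all vertices, with at least three cells on each edge and cells of length at most $h$. Let $w_s$ be half the total length of the cells adjacent to the node $s$. On $H^1(\Gamma)$, with inner product $\mathfrak h$, define nonnegative self-adjoint operators by
\[
\mathfrak h(Af,g)=\int_\Gamma fg,\qquad\mathfrak h(A_hf,g)=\sum_sw_sf(s)g(s).
\]
The right sides differ by at most $h\|(fg)'\|_{L_1}\le Ch\|f\|_{H^1}\|g\|_{H^1}$. Thus $A_h\to A$ in norm, and hence $A_h^{\alpha+1}\to A^{\alpha+1}$ in norm. Since $A$ is the restriction of $L^{-1}$,
\begin{equation}\label{eq:limit}
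\mathfrak h(A_h^{\alpha+1}f,g)\to\iint\varrho^\alpha(s,t)f(s)g(t)\,ds\,dt,\qquad f,g\in H^1(\Gamma).
\end{equation}

The kernel of $A_h$ consists of the functions that vanish at the nodes. Its orthogonal complement has a basis $(\chi_s)$, where $\chi_s$ solves $\chi''=V\chi$ in each cell, equals one at $s$, and vanishes at the other nodes. Put $\mathbf B_{st}=\mathfrak h(\chi_s,\chi_t)$. This matrix is positive definite, and $\mathbf B_{st}=0$ for distinct non-adjacent nodes. On a cell $[s,t]$, integration by parts gives $\mathbf B_{st}=-\chi_t'(s)<0$.

Let $\mathbf W=\operatorname{diag}(w_s)$ and $\mathbf L=\mathbf W^{-1/2}\mathbf B\mathbf W^{-1/2}$. In the basis $(\chi_s)$, the operator $A_h$ has matrix $\mathbf B^{-1}\mathbf W$. Therefore
\begin{equation}\label{eq:discrete}
\mathfrak h(A_h^{\alpha+1}f,g)=\sum_{s,t}w_s^{1/2}f(s)\,(\mathbf L^{-\alpha})_{st}\,w_t^{1/2}g(t).
\end{equation}
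For $\xi>\|\mathbf L\|$, the matrix $\mathbf T=\mathbf I-\mathbf L/\xi$ satisfies the hypotheses of Lemma~\ref{lem:matrix}. The levels $1,\dots,n$ are the nodes of the closed bridge, and the two outer levels contain the remaining nodes on its two sides.

Fix $z\in(x_p,y_1)$, and consider the submatrix of $\mathbf L^{-\alpha}=\xi^{-\alpha}(\mathbf I-\mathbf T)^{-\alpha}$ whose rows and columns are the nodes of the bridge to the left and to the right of $z$, respectively. We have $\varepsilon_{p'}(\alpha)\ne0$ for all $p'\le p$. By Lemma~\ref{lem:matrix} and Fekete's criterion, all minors of order $p$ of this submatrix have sign $\varepsilon_p(\alpha)$.

Let $f_i$ and $g_j$ be smooth probability densities with small disjoint supports around $x_i$ and $y_j$. By \eqref{eq:discrete} and multilinearity, $\det[\mathfrak h(A_h^{\alpha+1}f_i,g_j)]$ is a nonnegative combination of these minors. Let $h\to0$ using \eqref{eq:limit}, and then shrink the supports.
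\end{proof}

\begin{lemma}\label{lem:rank}
Let $U_1$ and $U_2$ be open subintervals of an edge with disjoint closures. The span $E$ of the functions $\varrho^\alpha(x,\cdot)|_{U_2}$, $x\in U_1$, has infinite dimension if $\alpha\notin\mathbb N$, and dimension at least $\alpha$ if $\alpha\in\mathbb N$.
\end{lemma}

\begin{proof}
The heat equation and integration by parts in \eqref{eq:kernels} give $L_x\varrho^\gamma=L_y\varrho^\gamma=\varrho^{\gamma-1}$ weakly on $U_1\times U_2$, for all real $\gamma$. Suppose that $E$ has finite dimension, so that it is closed under pointwise limits. For $\zeta\in C_c^\infty(U_1)$,
\[
\int\zeta(x)\varrho^{\gamma-1}(x,\cdot)\,dx=\int(L\zeta)(x)\varrho^\gamma(x,\cdot)\,dx .
\]
Letting $\zeta$ approach a point mass shows, by induction on $j$, that $E$ contains $\varrho^{\alpha-j}(x,\cdot)$ for all $x\in U_1$ and $j\ge0$. Fix $x\in U_1$.

If $\alpha=n\in\mathbb N$, then $L_y$ maps each of $\varrho^n(x,\cdot),\dots,\varrho^1(x,\cdot)$ to the next, and maps the last, which is positive, to zero. These $n$ functions are therefore linearly independent.

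If $\alpha\notin\mathbb N$, there is a nontrivial finite relation $\sum_ja_j\varrho^{\alpha-j}(x,\cdot)=0$ on $U_2$. Applying $L_y$ repeatedly gives $\sum_ja_j\varrho^{\alpha-i-j}(x,\cdot)=0$ for all $i\ge0$. With $\gamma=\alpha-\lfloor\alpha\rfloor$, \eqref{eq:stieltjes} then yields
\[
0=\sum_{i,j}a_ia_j\varrho^{\gamma-i-j}(x,y)=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\mu^{-\gamma}\Big(\sum_ja_j(-\mu)^j\Big)^2G_\mu(x,y)\,d\mu>0,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:sign}]
If $\varepsilon_p(\alpha)=0$, then $\alpha=n$ is an integer smaller than $p$. By \eqref{eq:stieltjes}, \eqref{eq:factor} and Leibniz's rule, $\varrho^n(x,y)$ is a sum of $n$ products of a function of $x$ and a function of $y$ when $x\le y$. Hence $D(x;y)=0$.

If $\varepsilon_p(\alpha)\ne0$, then by Lemma~\ref{lem:weak} it suffices to show that $D(x;y)\ne0$. We use induction on $p$. The case $p=1$ holds because $\hk_r>0$. Let $p\ge2$ and suppose that $D(x;y)=0$. By the induction hypothesis, the matrix $[\varrho^\alpha(x_i,y_j)]$ has a one-dimensional kernel. The functions
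\[
h_1(z)=D(z,x_2,\dots,x_p;y),\qquad h_2(z)=D(x_1,\dots,x_{p-1},z;y)
\]
are linear combinations of the functions $\varrho^\alpha(z,y_j)$, and both vanish at $x_1,\dots,x_p$. Their vectors of cofactors therefore lie in that kernel. The last entries of these vectors are
\[
(-1)^{p-1}D(x_2,\dots,x_p;y_1,\dots,y_{p-1})\quad\text{and}\quad D(x_1,\dots,x_{p-1};y_1,\dots,y_{p-1}).
\]
The two determinants have the same nonzero sign, so $h_1=(-1)^{p-1}Ch_2$ with $C>0$. For $z\in(x_1,x_2)$, reordering the rows gives
\[
D(z,x_2,\dots,x_p;y)=-C\,D(x_1,z,x_2,\dots,x_{p-1};y).
\]
Both tuples are increasing, so both determinants vanish by Lemma~\ref{lem:weak}. Thus $h_1=0$ on $(x_1,x_2)$, and $D(x';y)=0$ for every $p$-tuple $x'$ in $(x_1,x_2)$.

The same argument, applied to the columns of each such determinant, gives $D(x';y')=0$ for all $p$-tuples $x'$ in $(x_1,x_2)$ and $y'$ in $(y_1,y_2)$. The kernel $\varrho^\alpha$ then has rank less than $p$ on this rectangle. This contradicts Lemma~\ref{lem:rank}, because $\varepsilon_p(\alpha)\ne0$ means that $\alpha\notin\mathbb N$ or $\alpha\ge p$.
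\end{proof}

\section{Proof of Proposition~\ref{prp:main}}\label{app:main}

It remains to show that an integer can be crossed when there are too few sites. We keep the notation of Appendix~\ref{app:imitation}.

\begin{lemma}\label{lem:integer}
Let $s_1<\dots<s_N$ lie in the interior of a bridge $[0,\ell]$, let $\kappa$ be constant, and suppose that $H^n\equiv0$ for some $n\in\mathbb N$. If $N\le2n$, or if $N=2n+1$ and $\operatorname{tr}\mathbf b=0$, then $\mathbf b=\mathbf 0$.
\end{lemma}

\begin{proof}
By \eqref{eq:stieltjes}, the coefficient of $\mu^a$ in the Taylor series of $Y_\mu$ at $\mu=0$ is $(-1)^aH^{a+1}$. Since $V$ is constant, Lemma~\ref{lem:lenard} shows successively that $H^{n-1},\dots,H^1$ are constant between consecutive sites and on the two end segments of the bridge. By continuity, they are constant along the whole bridge.

Put $s_0=0$ and $s_{N+1}=\ell$. By \eqref{eq:factor}, on $(s_l,s_{l+1})$ we have
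\[
Y_\mu=\Phi_l(\mu)\psi_\mu^2+2X_l(\mu)\phi_\mu\psi_\mu+\Psi_l(\mu)\phi_\mu^2,
\]
where
\[
\Phi_l=\sum_{i,j\le l}b_{ij}\phi_\mu(s_i)\phi_\mu(s_j),\quad
X_l=\sum_{i\le l<j}b_{ij}\phi_\mu(s_i)\psi_\mu(s_j),\quad
\Psi_l=\sum_{i,j>l}b_{ij}\psi_\mu(s_i)\psi_\mu(s_j).
\]
On the last segment, $Y_\mu=\Phi_N\psi_\mu^2$. If the first nonzero Taylor coefficient of $\Phi_N$ had order $a<n$, then $H^{a+1}$ would be a nonzero multiple of $\psi_0^2$ there. This function is not constant, since $\psi_0''=\kappa^2\psi_0>0$. Hence $\Phi_N=O(\mu^n)$, and so $H^1,\dots,H^n$ vanish on the whole bridge.

The functions $\psi_0^2$, $\phi_0\psi_0$ and $\phi_0^2$ are linearly independent on every subinterval. Considering the lowest Taylor coefficient again gives $\Phi_l,X_l,\Psi_l=O(\mu^n)$ for all $l$. Taking differences in $l$ and dividing by $2\phi_\mu(s_l)$ or $2\psi_\mu(s_l)$, we obtain
\begin{align}
\tfrac12b_{ll}\phi_\mu(s_l)+\sum_{j<l}b_{lj}\phi_\mu(s_j)&=O(\mu^n),\label{eq:left}\\
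\tfrac12b_{ll}\psi_\mu(s_l)+\sum_{j>l}b_{lj}\psi_\mu(s_j)&=O(\mu^n).\label{eq:right}
\end{align}

A relation of either kind with at most $n$ nonzero coefficients is trivial. Indeed, $\sum_ja_j\phi_\mu(s_j)=O(\mu^n)$ implies $\sum_ja_j\varrho^n(s_j,y)=0$ for all $y\in(s_N,\ell)$, by \eqref{eq:stieltjes} and \eqref{eq:factor}. Proposition~\ref{prp:sign} shows that the minors of $\varrho^n$ of order at most $n$ between these points are nonzero, so $a=0$. The argument for $\psi_\mu$ uses points to the left of $s_1$.

Let $N\le2n$. Then \eqref{eq:left} for $l\le n$ and \eqref{eq:right} for $l>n$ show that $b_{lj}=0$ whenever $l,j\le n$ or $l,j>n$. For $l>n$, only the $n$ indices $j\le n$ now remain in \eqref{eq:left}. Hence $\mathbf b=\mathbf 0$.

Let $N=2n+1$ and $\operatorname{tr}\mathbf b=0$. In the same way, $b_{lj}=0$ whenever $l,j\le n$ or $l,j\ge n+2$. The trace condition gives $b_{n+1,n+1}=0$. Relations \eqref{eq:left} and \eqref{eq:right} with $l=n+1$ then show that row $n+1$ vanishes. For $l\ge n+2$, only the indices $j\le n$ remain in \eqref{eq:left}, and again $\mathbf b=\mathbf 0$.
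\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:main}]
For $p\le m+1$, let $D_p$ be the minor of the covariance matrix of the data with the first $p$ rows and the last $p$ columns. For direct observations, $2p\le N+1$, so $s_p\le s_{N-p+1}$. For noisy observations, $2p\le N$, so the minor contains no diagonal entry and does not depend on $\sigma_\epsilon$. In both cases $\sgn D_p=\varepsilon_p(\alpha)$ by Proposition~\ref{prp:sign}.

If $D_1,\dots,D_{m+1}$ are all positive, then $\alpha>m$. Otherwise, let $D_{n+1}$ be the first that is not. Then $\alpha=n$ if $D_{n+1}=0$, and $n-1<\alpha<n$ if $D_{n+1}<0$. The law of the data thus determines which set in \eqref{eq:cells} contains $\alpha$.

Conversely, let $F$ be identifiable. By Proposition~\ref{prp:imitation}, $F$ is constant near every non-integer. Let $n>m$ be an integer, and take $\kappa$ constant and $\tau\equiv1$.

For direct observations, $N\le2n$. By Lemma~\ref{lem:integer}, $\kappa$ is regular for $\alpha=n$, and Lemma~\ref{lem:ift} shows that $F$ is constant near $n$.

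For noisy observations, $N\le2n+1$. A symmetric matrix $\mathbf b$ that annihilates the derivatives of $\bS+\sigma_\epsilon^2\mathbf I$ with respect to both $\kappa$ and $\sigma_\epsilon^2$ satisfies $H^n\equiv0$ and $\operatorname{tr}\mathbf b=0$. It is zero by Lemma~\ref{lem:integer}, so the joint derivative is onto. By the implicit function theorem, every $\alpha'$ near $n$ gives the same law for suitable $\kappa'\in\mathcal C$ and $\sigma_\epsilon'>0$. Again $F$ is constant near $n$.

Thus $F$ is locally constant on $(\frac12,\infty)\setminus\{1,\dots,m\}$, and hence constant on each of its connected components.
\end{proof}

\end{document}
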